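# Exact minimax estimation of complex Gaussian energies and immanants under every convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F(A)=\operatorname{tr}(Q\rho(A))$, where $Q\succeq0$ and $\rho$ is the irreducible polynomial representation of $GL_d(\mathbb C)$ with highest weight $\lambda=(\lambda_1,\dots,\lambda_r)$. This class contains the Gaussian energies of homogeneous holomorphic polynomials, the permanent, the determinant and all other immanants. We estimate $F(A)$ from $N\ge r$ proper complex Gaussian observations with unknown covariance $A$ and scatter matrix $W$. For every convex loss $L$ of the ratio of estimate to target, the exact minimax risk is $\min_c\mathbb EL(cT)$, where $T=\prod_iG_i^{\lambda_i}$ and the $G_i\sim\mathrm{Gamma}(N-i+1,1)$ are independent. A multiple of $F(W)$ attains it. Schubr's theorem is the case of one row and squared error. The main step is that $F(W)/F(A)$ is dominated by $T$ in convex order for every $A$. We also determine the minimax failure probability within a factor of four, and show that relative error $\varepsilon$ with confidence $1-\delta$ takes $(2+o(1))(\sum_i\lambda_i^2)\varepsilon^{-2}\log(1/\delta)$ observations.

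## 1 Introduction and main result

For a homogeneous holomorphic polynomial $f$, the energy $F_f(A)=\mathbb E|f(X)|^2$ of a proper complex Gaussian vector $X$ is a polynomial in its covariance $A$. Schubr [1] found the exact minimax risk for estimating it under relative squared error. That loss involves only two Wishart moments. Absolute error, entropy loss and confidence statements depend on the whole distribution of the estimator. We compare this distribution sharply with one explicit law, and so solve the problem for all convex losses and a larger class of targets.

Let $\lambda_1\ge\dots\ge\lambda_r>0$ be a partition of $n\ge1$, with $r\le d$. Realize the irreducible representation $\rho$ of highest weight $\lambda$ as the restriction of $B^{\otimes n}$ to an invariant subspace $V\subset(\mathbb C^d)^{\otimes n}$. Then $\rho(B)$ is defined for all $d\times d$ matrices, and $\rho(B^*)=\rho(B)^*$. An *energy of shape $\lambda$* is a function

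$$F(A)=\operatorname{tr}(Q\rho(A)),\qquad Q\succeq0,\quad Q\ne0. \tag{1}$$

Its parameter class $\mathcal A_F=\{A\succeq0:F(A)>0\}$ contains all positive definite matrices. If $f(z)=\langle v,z^{\otimes n}\rangle$ with $v$ symmetric, Wick's formula gives $F_f(A)=n!\langle v,A^{\otimes n}v\rangle$ [1, Lemma 2.1]. Thus $F_f$ has shape $(n)$.

We observe independent $X_1,\dots,X_N\sim\mathcal{CN}(0,A)$, with $N\ge r$, and put $W=\sum_sX_sX_s^*$. For independent $G_i\sim\mathrm{Gamma}(N-i+1,1)$, define

$$T=\prod_{i=1}^rG_i^{\lambda_i},\qquad a=\mathbb ET=\prod_{i=1}^r(N-i+1)^{\overline{\lambda_i}},\qquad b=\mathbb ET^2=\prod_{i=1}^r(N-i+1)^{\overline{2\lambda_i}}, \tag{2}$$

where the bar denotes a rising factorial.

A *convex loss* is a convex function $L:(0,\infty)\to[0,\infty)$ that vanishes exactly at $1$, extended to $0$ and $\infty$ by its limits. A decision $D$ is any nonnegative measurable function of the sample and of independent randomization. Its risk is

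$$R_A(D)=\mathbb E_AL\big(D/F(A)\big).$$

**Theorem 1.1** (Exact minimax risk for every convex loss)**.** *Let $F$ be an energy of shape $\lambda$, let $N\ge r$, and let $L$ be a convex loss. Then*

$$\inf_D\sup_{A\in\mathcal A_F}R_A(D)=\min_{c\ge0}\mathbb EL(cT). \tag{3}$$

*If $c_*$ attains the minimum, then $D_*=c_*F(W)$ is minimax. The statistic $F(W)/a$ is unbiased, and for every $c\ge0$,*

$$\sup_{A\in\mathcal A_F}R_A\big(cF(W)\big)=\mathbb EL(cT). \tag{4}$$

*These statements also hold on every subclass of $\mathcal A_F$ that contains the positive definite matrices.*

The value depends on neither $d$ nor $Q$. Three cases are listed below. Here $\psi$ is the digamma function and $m$ is defined by $\mathbb E[T;T\le m]=a/2$.

| $L(y)$ | $c_*$ | Minimax risk |
|---|---|---|
| $(y-1)^2$ | $a/b$ | $1-a^2/b$ |
| $\lvert y-1\rvert$ | $1/m$ | $2\,\mathbb P(T\le m)-1$ |
| $y-\log y-1$ | $1/a$ | $\log a-\sum_i\lambda_i\psi(N-i+1)$ |

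The first line with $\lambda=(n)$ is the minimax value found in [1].

The upper bound comes from Theorem 2.4, which states that $\mathbb E_A\Phi(F(W)/F(A))\le\mathbb E\Phi(T)$ for every convex $\Phi$. For the lower bound, rank-one covariances are of no use when $r>1$, because $F$ vanishes on them. We use proper priors on the triangular group instead.

### 1.1 Relation to earlier work

The closest result is Schubr's theorem [1]. That paper also finds the observation complexity up to constant factors. It names unknown means, positive definite parameter classes and determinants as cases outside its analysis. All three are covered here.

When $F$ is a product of powers of nested principal minors, $F(W)/F(A)$ is a pivot. Minimaxity of the best multiple of $F(W)$ then belongs to classical Hunt–Stein theory [2, 3]; see [4] for the determinant. Our lower bound adapts that theory. Tamano [5] shows, in the real model, that these products are the only polynomials with a pivotal ratio, and uses a degeneration similar to Lemma 2.1. For a general energy, Theorem 2.4 takes the place of the missing pivot.

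For $N=1$, Theorem 2.4 follows in polar coordinates from the Wehrl-type inequality of Lieb and Solovej [6]. Zhang, as reported in [7], has proved the entropy and moment forms of their conjecture for all compact connected semisimple groups. To our knowledge, that line of work also uses second variations at an extremizer summed with the Casimir operator, and we claim no novelty for this device. Wehrl inequalities concern the quadratic form of a random rank-one projection, whereas $\rho(W)$ generally has higher rank and a random spectrum. The new ingredient that handles this is Lemma 2.3.

Lemma 2.2 is a form of the minimum principle of Kiselman [8] and Loeb [9], proved here from the Wiener–Masani factorization [10]. We combine it with Berndtsson's complex Prékopa theorem [11]. Passing from convexity and boundedness to monotonicity follows Berndtsson and Lempert [12]. The conversion of convex comparisons into tail bounds in Section 4 is a known technique; see Pinelis [13].

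## 2 A uniform Wishart bound in convex order

Inner products are conjugate-linear in the first argument. On matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm. Let $\Xi$ be an $N\times d$ matrix of independent $\mathcal{CN}(0,1)$ entries. If $A=g^*g$, the data matrix with rows $X_s^*$ has the law of $\Xi g$, and $W$ has the law of $g^*\Xi^*\Xi g$.

We use the following standard facts. The space $V$ is irreducible under $U(d)$ and has an orthonormal basis of weight vectors. One of them, $v_\lambda$, satisfies $\rho(B)v_\lambda=\prod_{i\le r}B_{ii}^{\lambda_i}v_\lambda$ for upper triangular $B$. The weight of every other basis vector is $\lambda$ minus a nonempty sum of roots $e_i-e_j$ with $i<j$.

Let $\mathcal B$ be the group of upper triangular matrices with positive diagonal, and put

$$\Delta(S)=\langle v_\lambda,\rho(S)v_\lambda\rangle,\qquad \theta(B)=\Delta(B^*B)=\prod_{i\le r}B_{ii}^{2\lambda_i}\quad(B\in\mathcal B).$$

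The function $\theta$ is multiplicative.

Gram–Schmidt orthogonalization gives $\Xi=OC$ with $C\in\mathcal B$. The first $\min(N,d)$ columns of $O$ are orthonormal. If $N<d$, we take the remaining columns of $O$ to be zero and the last $d-N$ rows of $C$ from the identity matrix. By left unitary invariance, $O$ and $C$ are independent. For $i\le\min(N,d)$, the variables $C_{ii}^2$ are independent with laws $\mathrm{Gamma}(N-i+1,1)$. Since $N\ge r$, we have $\rho(O^*O)v_\lambda=v_\lambda$, and hence

$$\Delta(\Xi^*\Xi)=\theta(C)\overset{\mathrm d}=T. \tag{5}$$

**Lemma 2.1** (Degeneration to the highest weight)**.** *For every nonzero $Q\succeq0$ there are $g_j\in GL_d(\mathbb C)$ with $\rho(g_j)Q\rho(g_j)^*\to v_\lambda v_\lambda^*$. In particular, $F(g_j^*Sg_j)\to\Delta(S)$ for every $S$.*

*Proof.* The unitary orbit of $v_\lambda$ spans $V$, so $\langle v_\lambda,\rho(k)Q\rho(k)^*v_\lambda\rangle>0$ for some $k\in U(d)$. Let $h_j=\operatorname{diag}(j^d,\dots,j^2,j)$. By the description of the weights, $\rho(h_j)$ divided by its eigenvalue on $v_\lambda$ tends to $v_\lambda v_\lambda^*$. Suitable positive multiples of $h_jk$ therefore have the required property. □

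The next two lemmas use two published theorems, in the following forms. Integrals over the unit circle are normalized.

* **Wiener–Masani [10].** Let $P$ be a measurable positive definite matrix function on the circle, with $P$ and $P^{-1}$ bounded. There is a bounded holomorphic matrix function $\tilde g$ on the disc such that $\tilde g^*\tilde g=P$ almost everywhere on the circle and $\log|\det\tilde g(0)|^2=\int\log\det P$.
* **Berndtsson [11, Theorem 1.2].** Let $\Omega\subset\mathbb C$ be a domain. If $\varphi(\zeta,x)$ is plurisubharmonic on $\Omega\times\mathbb C^k$ and invariant under $x\mapsto e^{it}x$ for real $t$, then $-\log\int_{\mathbb C^k}e^{-\varphi(\zeta,x)}dx$ is subharmonic in $\zeta$.

Fix a unit vector $v\in V$. For an $N\times d$ matrix $X$, put

$$Y(X)=\langle v,\rho(X^*X)v\rangle=\|X^{\otimes n}v\|^2,\qquad u(X)=\log Y(X)\in[-\infty,\infty).$$

For $g\in GL_N(\mathbb C)$, let $\tau(g)\in\mathbb R^N$ list the logarithms of its singular values in decreasing order. For $s>0$, define

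$$u_s(X)=\inf_{Z=Z^*}\big\{u(e^{sZ}X)+s\|Z\|^2\big\}=\inf_{g\in GL_N(\mathbb C)}\big\{u(gX)+|\tau(g)|^2/s\big\}. \tag{6}$$

The two infima agree by polar decomposition.

**Lemma 2.2** (Minimum principle)**.** *The function $(\zeta,X)\mapsto u_{\operatorname{Re}\zeta}(X)$ is plurisubharmonic on $\{\operatorname{Re}\zeta>0\}\times\mathbb C^{N\times d}$.*

*Proof.* It is upper semicontinuous, being an infimum of such functions. Let $z\mapsto(\zeta(z),X(z))$ be a complex affine map of the closed unit disc into the domain, and write $s(z)=\operatorname{Re}\zeta(z)$. Let $\phi$ be a continuous real function on the circle with $\phi(z)>u_{s(z)}(X(z))$. By compactness there is a measurable function $g(z)$, taking finitely many values, such that

$$u\big(g(z)X(z)\big)+|\tau(g(z))|^2/s(z)<\phi(z)\qquad(|z|=1).$$

Let $\tilde g$ be the Wiener–Masani factor of $g^*g$. Then $\tilde g(0)$ is invertible. Almost everywhere on the circle, $u(\tilde gX)=u(gX)$ and $\tau(\tilde g)=\tau(g)$.

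A bounded holomorphic map $h$ from the disc to a finite-dimensional normed space satisfies $\log\|h(0)\|\le\int\log\|h\|$. Taking $h=(\tilde gX)^{\otimes n}v$ gives

$$u\big(\tilde g(0)X(0)\big)\le\int u(gX).$$

Taking $h=\wedge^k\tilde g$, with the operator norm, gives

$$\sum_{i\le k}\tau_i(\tilde g(0))\le\sum_{i\le k}\int\tau_i(g).$$

Equality holds for $k=N$ by the determinant identity. Thus $\int\tau(g)$ majorizes $\tau(\tilde g(0))$. Since $\int s=s(0)$, Cauchy–Schwarz yields

$$|\tau(\tilde g(0))|^2\le\Big|\int\tau(g)\Big|^2\le s(0)\int\frac{|\tau(g)|^2}{s}.$$

Using $\tilde g(0)$ in (6), we obtain $u_{s(0)}(X(0))\le\int\phi$. Letting $\phi$ decrease to the upper semicontinuous boundary function proves the submean inequality. □

Where $Y(X)>0$, write $S=X^*X$ and define the Hermitian matrix $K=K(X)$ by

$$\frac d{dt}\Big|_{t=0}\langle v,\rho(S+tM)v\rangle=Y(X)\operatorname{tr}(KM)\qquad(M\in\mathbb C^{d\times d}).$$

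Put $\mu(X)=XKX^*$ and $\nu(X)=KS$. Set both equal to zero where $Y(X)=0$. For $Y(X)>0$ and Hermitian $Z$ and $H$, we have

$$\frac d{dt}\Big|_0u(e^{tZ}X)=2\operatorname{tr}(\mu Z),\qquad \frac d{dt}\Big|_0u(Xe^{tH})=2\operatorname{Re}\operatorname{tr}(\nu H),\qquad \operatorname{tr}(\nu^2)=\|\mu\|^2. \tag{7}$$

The matrix $\nu$ need not be Hermitian, so the following inequality is not a pointwise statement.

**Lemma 2.3** (Positivity on level sets)**.** *Let $H$ be a Hermitian $d\times d$ matrix, and let $\omega\ge0$ be continuous with compact support in $(0,\infty)$. Then*

$$\operatorname{Re}\,\mathbb E\Big[\omega(Y(\Xi))\operatorname{tr}\big((\nu(\Xi)-H)^2\big)\Big]\ge0. \tag{8}$$

*Proof.* Suppose $Y(X)>0$. Diagonalizing $Z$ shows that $Y(e^{tZ}X)$ is a nonnegative combination of exponentials $e^{\beta t}$ with $|\beta|\le2n\|Z\|$. Hence $u(e^{tZ}X)$ is convex in $t$, with slope at most $2n\|Z\|$. Taking $Z=\mu$ in (7) gives $\|\mu\|\le n$. Bounding this convex function by its tangent at zero gives

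$$u(X)-s\|\mu(X)\|^2\le u_s(X)\le u(X). \tag{9}$$

This also holds when $Y(X)=0$.

Define

$$w(\zeta,X)=u_{\operatorname{Re}\zeta}(Xe^{\zeta H})-\|H\|^2\operatorname{Re}\zeta.$$

By Lemma 2.2, $w$ is plurisubharmonic. It is invariant under $X\mapsto e^{it}X$. By (9), $w(s,X)\to u(X)$ as $s\downarrow0$. We claim that

$$w(s,X)\le2n\log\|X\|\qquad\text{for all }s>0. \tag{10}$$

Write $H=k\operatorname{diag}(h_1,\dots,h_d)k^*$ with $k$ unitary and $h_1\ge\dots\ge h_d$. Factor $Xk=k'P$, where $k'\in U(N)$ and $P_{ij}=0$ for $i>j$. Choose $Z=-k'\operatorname{diag}(h_1,\dots,h_N)k'^*$, with $h_i=0$ for $i>d$. Then $\|Z\|\le\|H\|$, and

$$\|e^{sZ}Xe^{sH}\|^2=\sum_{i\le j}e^{2s(h_j-h_i)}|P_{ij}|^2\le\|X\|^2.$$

Since $Y(X')\le\|X'\|^{2n}$ for every $X'$, this choice of $Z$ in (6) proves (10).

For $t\in\mathbb R$ and $\ell>0$, consider

$$p(\zeta)=-\log\mathbb E\exp\big\{-\ell\,(w(\zeta,\Xi)-t)_+\big\}.$$

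Berndtsson's theorem, with weight $\|X\|^2+\ell(w-t)_+$, shows that $p$ is subharmonic. It depends only on $\operatorname{Re}\zeta$, because right multiplication by a unitary matrix preserves the law of $\Xi$. Thus $p$ is convex on $(0,\infty)$. It is bounded by (10), so it is nonincreasing. Hence $p(s)\le p(0+)$, and dominated convergence gives

$$\mathbb Ee^{-\ell(w(s,\Xi)-t)_+}\ge\mathbb Ee^{-\ell(u(\Xi)-t)_+}.$$

Letting $\ell\to\infty$, we obtain the stochastic comparison

$$\mathbb P\{w(s,\Xi)\le t\}\ge\mathbb P\{u(\Xi)\le t\}\qquad(s>0,\ t\in\mathbb R). \tag{11}$$

It remains to differentiate at $s=0$. The function $\Psi(y)=\int_0^y\omega(x)\,dx/x$ is bounded, nondecreasing, Lipschitz and $C^1$. Put

$$y_s=Y(\Xi e^{sH})\exp\big\{-s\|\mu(\Xi e^{sH})\|^2-s\|H\|^2\big\}.$$

By (9), $y_s\le e^{w(s,\Xi)}$. Therefore (11) gives $\mathbb E\Psi(y_s)\le\mathbb E\Psi(y_0)$. Since $\|\mu\|\le n$, the quotient $|y_s-y_0|/s$ is bounded for $0<s\le1$ by a fixed polynomial in $\|\Xi\|$. By (7),

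$$\frac{\Psi(y_s)-\Psi(y_0)}s\longrightarrow\omega(Y)\big(2\operatorname{Re}\operatorname{tr}(\nu H)-\|\mu\|^2-\|H\|^2\big)=-\omega(Y)\operatorname{Re}\operatorname{tr}\big((\nu-H)^2\big).$$

Dominated convergence proves (8). □

**Theorem 2.4** (Sharp convex order bound)**.** *Let $F$ be an energy of shape $\lambda$, let $N\ge r$, and let $A\in\mathcal A_F$. Then $F(W)>0$ almost surely, $\mathbb E_AF(W)=aF(A)$, and*

$$\mathbb E_A\Phi\big(F(W)/F(A)\big)\le\mathbb E\Phi(T) \tag{12}$$

*for every convex $\Phi:(0,\infty)\to\mathbb R$.*

*Proof.* First let $\Phi$ be smooth and convex on $\mathbb R$, with $\Phi''$ compactly supported in $(0,\infty)$. On the unit sphere of $V$, define the smooth $U(d)$-invariant function

$$J(v)=\mathbb E\Phi\big(\langle v,\rho(\Xi^*\Xi)v\rangle\big).$$

We show by a maximum principle that $v_\lambda$ maximizes $J$.

*A differential operator.* Let $(H_\alpha)$ be an orthonormal basis of the Hermitian $d\times d$ matrices. Write $\dot\rho(M)=\frac d{dt}\big|_0\rho(e^{tM})$ and $E_\alpha=\dot\rho(H_\alpha)$. The $E_\alpha$ are Hermitian, and the Casimir operator $\sum_\alpha E_\alpha^2$ is scalar by Schur's lemma. At a unit vector $v$, put

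$$m_\alpha=\langle v,E_\alpha v\rangle,\qquad E_\alpha^0=E_\alpha-m_\alpha I,\qquad v_\alpha(z)=\frac{e^{zE_\alpha}v}{\|e^{zE_\alpha}v\|}\quad(z\in\mathbb C).$$

With $\partial_z$ the Wirtinger derivative, define

$$\mathcal Dh(v)=\sum_\alpha(\partial_z^2+2m_\alpha\partial_z)\,h(v_\alpha(z))\Big|_{z=0}.$$

If $h$ is $U(d)$-invariant, then $h(v_\alpha(z))$ depends only on $\operatorname{Re}z$. Consequently $\mathcal Dh\le0$ at a maximum of a real invariant function $h$.

Let $y(v)=\langle v,Pv\rangle$ with $P$ Hermitian. Then

$$y(v_\alpha(z))=\frac{\langle v,e^{\bar zE^0_\alpha}Pe^{zE^0_\alpha}v\rangle}{\langle v,e^{(z+\bar z)E^0_\alpha}v\rangle}.$$

At $z=0$ its first two $\partial_z$-derivatives are

$$\langle v,PE_\alpha^0v\rangle\qquad\text{and}\qquad\langle v,P(E_\alpha^0)^2v\rangle-y(v)\langle v,(E_\alpha^0)^2v\rangle.$$

The operator $\sum_\alpha\big((E_\alpha^0)^2+2m_\alpha E_\alpha^0\big)=\sum_\alpha(E_\alpha^2-m_\alpha^2I)$ is scalar, and $\langle v,E^0_\alpha v\rangle=0$. Hence $\mathcal Dy=0$. The chain rule gives, for any smooth $\phi$,

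$$\mathcal D(\phi\circ y)=\phi''(y)\sum_\alpha\langle v,PE_\alpha^0v\rangle^2. \tag{13}$$

*Two subsolutions.* Take $P=\rho(S)$ with $S=\Xi^*\Xi$. Where $Y>0$, differentiating $\langle v,\rho(Se^{tH_\alpha})v\rangle$ gives $\langle v,PE_\alpha v\rangle=Y\operatorname{tr}(\nu H_\alpha)$. Put $H=\sum_\alpha m_\alpha H_\alpha$, which does not depend on $\Xi$. Every complex matrix $M$ satisfies $\sum_\alpha(\operatorname{tr}MH_\alpha)^2=\operatorname{tr}(M^2)$. Since $\Phi'$ and $\Phi''$ are bounded, we may differentiate under the expectation, and (13) yields

$$\mathcal DJ(v)=\mathbb E\Big[Y^2\Phi''(Y)\operatorname{tr}\big((\nu-H)^2\big)\Big].$$

Lemma 2.3 shows that $\operatorname{Re}\mathcal DJ\ge0$.

The function $q(v)=\sum_\beta\langle v,E_\beta v\rangle^2$ is also $U(d)$-invariant. Let $\Gamma$ be the Gram matrix $\Gamma_{\alpha\beta}=\langle E^0_\alpha v,E^0_\beta v\rangle$. Both $\Gamma$ and $\bar\Gamma$ are positive semidefinite, so (13) gives

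$$\mathcal Dq=2\sum_{\alpha,\beta}\Gamma_{\alpha\beta}^2=2\operatorname{tr}(\Gamma\bar\Gamma)\ge0.$$

*Location of the maximum.* Fix $\eta>0$ and let $v$ maximize $J+\eta q$. At $v$ we have $\mathcal D(J+\eta q)\le0$, which forces $\operatorname{tr}(\Gamma\bar\Gamma)=0$. Thus $\Gamma\bar\Gamma=0$, and $\ker\Gamma+\ker\bar\Gamma=\mathbb C^{d^2}$.

The map $x\mapsto\sum_\alpha x_\alpha H_\alpha$ sends $\ker\Gamma$ onto

$$\mathfrak p=\{M:\dot\rho(M)v\in\mathbb Cv\},$$

and sends $\ker\bar\Gamma$ onto the set of adjoints of elements of $\mathfrak p$. So every matrix can be written, with $M_1,M_2\in\mathfrak p$, as

$$M_1+M_2^*=(M_1+M_2)+(M_2^*-M_2)\in\mathfrak p+\mathfrak u(d).$$

It follows that the $U(d)$-orbit of the line $\mathbb Cv$ is open in its $GL_d(\mathbb C)$-orbit. The former is compact and the latter is connected, so they coincide. By Lemma 2.1 with $Q=vv^*$, this compact orbit contains $\mathbb Cv_\lambda$.

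Every unit vector $v'$ therefore satisfies $J(v')\le J(v_\lambda)+\eta q(v_\lambda)$. Letting $\eta\downarrow0$ and using (5), we obtain

$$J(v')\le\mathbb E\Phi(T). \tag{14}$$

*General covariances and test functions.* The ratio $F(W)/F(A)$ has the law of $\operatorname{tr}(Q_A\rho(\Xi^*\Xi))$, where

$$Q_A=\rho(A^{1/2})Q\rho(A^{1/2})/F(A)$$

is positive semidefinite with trace one. Its spectral decomposition, Jensen's inequality and (14) prove (12) for the smooth functions considered so far.

The choices $\Phi(y)=\pm y$ give the mean. Thus the ratio is a nonzero nonnegative polynomial in real Gaussian variables, and it is positive almost surely. Uniform approximation gives (12) for $(y-t)_+$ and $(t-y)_+$, for each $t>0$. Every convex function on $(0,\infty)$ is an affine function plus an integral of these functions against a positive measure. Tonelli's theorem completes the proof. □

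## 3 Exact minimaxity

### 3.1 Upper bound and worst-case risk

For $c>0$, Theorem 2.4 with $\Phi(y)=L(cy)$ gives $R_A(cF(W))\le\mathbb EL(cT)$ on $\mathcal A_F$.

For the reverse inequality, take $A_j=g_j^*g_j\succ0$ with $g_j$ as in Lemma 2.1. At $A_j$, the ratio $F(W)/F(A_j)$ has the law of

$$\frac{F(g_j^*\Xi^*\Xi g_j)}{F(g_j^*g_j)},$$

which tends pointwise to $\Delta(\Xi^*\Xi)$. Fatou's lemma and (5) prove (4), already on the positive definite class. The case $c=0$ is immediate.

The function $c\mapsto\mathbb EL(cT)$ is lower semicontinuous on $[0,\infty]$ and infinite at $\infty$. Hence the minimum in (3) is attained.

### 3.2 A proper-prior triangular lower bound

The lower bound does not need convexity.

**Lemma 3.1** (Lower bound for all decisions)**.** *Let $F$ be a positive continuous function on the positive definite matrices. Suppose there are $g_j\in GL_d(\mathbb C)$ and $\gamma_j>0$ such that $F(g_j^*Sg_j)/\gamma_j\to\Delta(S)$ for all $S\succ0$. Let $L:[0,\infty]\to[0,\infty]$ be lower semicontinuous. Then every decision satisfies*

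$$\sup_{A\succ0}R_A(D)\ge\min_{c\in[0,\infty]}\mathbb EL(cT).$$

*Proof.* First let $L$ be finite and continuous on $[0,\infty]$. Fix $\eta>0$ and a compact set $\mathcal K\subset\mathcal B$ with $\mathbb P(C\notin\mathcal K)\le\eta$.

The group $\mathcal B$ is solvable, hence amenable, so it satisfies Reiter's condition [3]. This provides a random element $B\in\mathcal B$ such that, for every $k\in\mathcal K$, the laws of $kB$ and $B$ are within $\eta$ in total variation. Take $B$ independent of $\Xi$ and of the randomization. Then

$$d_{\mathrm{TV}}\big((O,C,CB),\,(O,C,B)\big)\le2\eta. \tag{15}$$

Use the proper prior $A=g_j^*B^*Bg_j$. The data matrix is $OCBg_j$. The target is $\gamma_j\beta_j\theta(B)$, where $\beta_j=\beta_j(B)\to1$ pointwise. Since $L\circ\exp$ is bounded and uniformly continuous,

$$\epsilon_j:=\mathbb E\sup_y|L(y/\beta_j)-L(y)|\longrightarrow0.$$

By multiplicativity of $\theta$ and (15), the integrated risk of $D$ is at least

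$$\mathbb EL\Big(\frac{D(OCBg_j)}{\gamma_j\theta(CB)}\,\theta(C)\Big)-\epsilon_j\ \ge\ \mathbb EL\Big(\frac{D(OBg_j)}{\gamma_j\theta(B)}\,\theta(C)\Big)-2\eta\max L-\epsilon_j.$$

In the last expectation, $\theta(C)$ has the law of $T$ and is independent of the fraction. That expectation is therefore at least $\min_c\mathbb EL(cT)$. Let $j\to\infty$ and then $\eta\downarrow0$.

For general $L$, choose finite continuous functions $0\le L_k\uparrow L$ on $[0,\infty]$. Let $c_k$ minimize $\mathbb EL_k(cT)$, and pass to a subsequence along which $c_k\to c_\infty$. For each fixed $l$,

$$\sup_{A\succ0}R_A(D)\ge\limsup_k\mathbb EL_k(c_kT)\ge\mathbb EL_l(c_\infty T).$$

Monotone convergence in $l$ proves the claim. □

*Completion of Theorem 1.1.* By Lemma 2.1, Lemma 3.1 applies with $\gamma_j=1$. It gives the lower bound in (3) on the positive definite class. Section 3.1 gives the matching upper bound on all of $\mathcal A_F$, together with (4). Unbiasedness is part of Theorem 2.4. □

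### 3.3 Inhomogeneous polynomials and unknown means

**Corollary 3.2.** *Let $f=f_0+\dots+f_n$ be any holomorphic polynomial of degree $n\ge1$, written as a sum of homogeneous parts. Take $T$, $a$ and $c_*$ for the shape $(n)$. Then (3) holds for $F_f$, and the minimax risk is attained by $c_*aU$, where*

$$U=\sum_{k=0}^nF_{f_k}(W)\big/(N)^{\overline k}.$$

*Proof.* Circular symmetry gives $F_f=\sum_kF_{f_k}$. If $F_{f_k}(A)=0$, then $f_k$ vanishes on the range of $A$, so $F_{f_k}(W)=0$. Hence $U/F_f(A)$ is a convex combination of the remaining normalized ratios. By Theorem 2.4, the $k$th ratio is dominated in convex order by $y_k=G_1^k/\mathbb EG_1^k$; for $k=0$ it equals $y_0=1$.

For $k<n$, the functions $y_k$ and $y_n$ of $G_1$ are nondecreasing and cross once on $(0,\infty)$, at a common value $y_*$. For convex $\Phi$ this gives

$$\Phi(y_n)-\Phi(y_k)\ge\Phi'_+(y_*)(y_n-y_k).$$

The right side has mean zero. By Jensen's inequality, $aU/F_f(A)$ is therefore dominated by $T$ in convex order. This is the upper bound.

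For the lower bound, take $g_j$ from Lemma 2.1 for $F_{f_n}$. If $t_j\to\infty$ fast enough, then $t_j^{-2n}F_f(t_j^2g_j^*Sg_j)\to\Delta(S)$ for all $S$. Lemma 3.1 applies. □

**Corollary 3.3.** *Theorem 1.1 holds for estimating $F(A)$ from $N+1$ observations with an unknown common mean, with $W$ the centered scatter matrix.*

*Proof.* An orthogonal transformation of the sample gives $N$ centered observations with scatter matrix $W$, and an independent observation with law $\mathcal{CN}(\xi,A)$, where $\xi$ is unknown. Only the lower bound needs proof.

Add the independent prior $\xi\sim\mathcal{CN}(0,tI)$ to each prior in Lemma 3.1. Given $A$, the extra observation has law $\mathcal{CN}(0,A+tI)$. Its total variation distance from $\mathcal{CN}(0,tI)$ tends to zero as $t\to\infty$. For bounded $L$, dominated convergence lets us replace this observation by independent randomization, with a vanishing change in integrated risk. The rest of that proof is unchanged. □

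## 4 Immanant estimation and confidence guarantees

### 4.1 Immanants as energies

Let $d=n$, and let $\chi^\lambda$ be the irreducible character of $S_n$ indexed by $\lambda$. By Schur–Weyl duality, the $\lambda$-isotypic subspace of $(\mathbb C^n)^{\otimes n}$ is an orthogonal sum of copies of $V$. The orthogonal projection onto it is

$$\Pi=\frac{\chi^\lambda(1)}{n!}\sum_{\sigma\in S_n}\chi^\lambda(\sigma)P_\sigma,$$

where $P_\sigma$ permutes the tensor factors. With $x=e_1\otimes\dots\otimes e_n$,

$$\operatorname{imm}_\lambda A:=\sum_{\sigma\in S_n}\chi^\lambda(\sigma)\prod_{j=1}^nA_{j,\sigma(j)}=\frac{n!}{\chi^\lambda(1)}\langle\Pi x,A^{\otimes n}\Pi x\rangle.$$

Splitting $\Pi x$ among the copies of $V$ puts this in the form (1). Here $Q\ne0$ because $\operatorname{imm}_\lambda I=\chi^\lambda(1)$.

**Corollary 4.1.** *For $N\ge r$ and every convex loss, $c_*\operatorname{imm}_\lambda W$ is minimax for $\operatorname{imm}_\lambda A$, with risk (3). For the permanent, the risk is $\min_{c\ge0}\mathbb EL(cG_1^n)$.*

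Schur polynomials in the eigenvalues of $A$ are the case $Q=I$. A nonzero nonnegative combination of principal $k\times k$ minors has shape $(1^k)$. For $N\ge k$, its minimax relative squared risk is exactly $k/(N+1)$.

### 4.2 Sharp observation complexity

Let $\mathcal N_F(\varepsilon,\delta)$ be the smallest number of observations with which some decision has relative error at most $\varepsilon$ with probability at least $1-\delta$, for every $A\in\mathcal A_F$. Put

$$\kappa=\sum_i\lambda_i^2,\qquad \pi_N(\varepsilon)=\min_{c>0}\mathbb P\{|cT-1|>\varepsilon\}.$$

**Theorem 4.2.** *Let $F$ be an energy of shape $\lambda$. For $N\ge r$ and $0<\varepsilon\le1/4$,*

$$\pi_N(\varepsilon)\le\inf_D\sup_{A\in\mathcal A_F}\mathbb P_A\{|D/F(A)-1|>\varepsilon\}\le4\pi_N(\varepsilon), \tag{16}$$

*and a multiple of $F(W)$ satisfies the upper bound. As $\varepsilon,\delta\to0$, uniformly in $d$, $\lambda$ and $F$,*

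$$\mathcal N_F(\varepsilon,\delta)=(2+o(1))\,\kappa\,\varepsilon^{-2}\log(1/\delta). \tag{17}$$

*Proof.* The lower bound in (16) is Lemma 3.1 with $L(y)=\mathbf 1\{|y-1|>\varepsilon\}$.

For the upper bound, let $c$ attain $\pi_N(\varepsilon)$. Put $y_\pm=1\pm\varepsilon$, $p_+=\mathbb P(cT>y_+)$ and $p_-=\mathbb P(cT<y_-)$. We may assume $p_++p_-<1/4$. The density of $\log T$ is a convolution of positive log-concave densities, so both of its tail functions are log-concave. Tangent lines give $h,k>0$ such that

$$\mathbb P(cT>y)\le p_+(y/y_+)^{-h},\qquad \mathbb P(cT<y)\le p_-(y/y_-)^k\qquad(y>0).$$

At $y=y_-$, the first inequality gives $(5/3)^h\ge(1-p_-)/p_+\ge4$. Hence $h\ge2$.

Let $Z=cF(W)/F(A)$. Markov's inequality and Theorem 2.4, with $t=y_+(1-1/h)$, give

$$\mathbb P_A(Z>y_+)\le\frac{\mathbb E(cT-t)_+}{y_+-t}\le\frac{p_+y_+^h\,t^{1-h}}{(h-1)(y_+-t)}=p_+\Big(1-\frac1h\Big)^{-h}\le4p_+.$$

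Similarly, with $t=y_-(1+1/k)$,

$$\mathbb P_A(Z<y_-)\le\frac{\mathbb E(t-cT)_+}{t-y_-}\le p_-\Big(1+\frac1k\Big)^k\le4p_-.$$

This proves (16).

For (17), consider any sequence of problems with $\varepsilon\to0$ and $\ell:=N\varepsilon^2/\kappa\to\infty$. Put

$$\xi=\frac{\log T-\mathbb E\log T}{\varepsilon},\qquad\Lambda(x)=\ell^{-1}\log\mathbb Ee^{\ell x\xi}.$$

Then $\Lambda(0)=\Lambda'(0)=0$, and the Gamma moments give

$$\Lambda''(x)=\frac N\kappa\sum_{i=1}^r\lambda_i^2\,\psi'\big(N-i+1+xN\varepsilon\lambda_i/\kappa\big).$$

We have $\lambda_i\le\kappa$ and $r\le\kappa=o(N)$. So each argument of $\psi'$ is $N(1+o(1))$, uniformly in $i$ and in bounded $x$. Since $\psi'(y)\sim1/y$, it follows that $\Lambda(x)\to x^2/2$ for every real $x$. The Gärtner–Ellis theorem [14, Theorem 2.3.6] then gives

$$\ell^{-1}\log\mathbb P(\pm\xi>x)\to-x^2/2\qquad(x>0).$$

The event $|cT-1|\le\varepsilon$ places $\xi$ in an interval whose length tends to $2$ and whose position is set by $c$. The complement of any such interval contains at least one of the two tails outside the centered interval of the same length. Therefore

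$$\log\pi_N(\varepsilon)=-(1/2+o(1))\,\ell.$$

Now take any sequence of problems with $\varepsilon,\delta\to0$. Fix $0<\eta<1$ and set

$$N_\pm=\lceil(2\pm\eta)\kappa\varepsilon^{-2}\log(1/\delta)\rceil.$$

Eventually $4\pi_{N_+}(\varepsilon)\le\delta<\pi_{N_-}(\varepsilon)$. Observations can be discarded, so (16) gives $N_-<\mathcal N_F\le N_+$. The sequence and $\eta$ were arbitrary, which proves (17) with the stated uniformity. □

For $\lambda=(n)$, the arguments of [1] place the constant in (17) between $1/8$ and $256/9$, using a median of batch estimates. Theorem 4.2 shows that the constant is $2$ and that no batching is needed.

## 5 Interpretation and scope

Under every convex loss, all energies of one shape are exactly as hard to estimate as the product of nested minors $\Delta$. This is not obtained by averaging such products. For example, the $2\times2$ permanent vanishes at both $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$, so it is not a positive mixture of the functions $(x^*Ax)^2$.

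The assumption $N\ge r$ is necessary for $F(W)$ to be nonzero. For nonconvex losses, Lemma 3.1 still gives a lower bound, but we do not claim that it is exact. For the failure probability, (16) limits the gap to a factor of four. We make no admissibility claim. Real or nonproper Gaussian observations, and experiments with a known diagonal, are not treated. No step of the proofs relies on numerical computation.
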